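\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Dom}{Dom}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inv}{\widehat\pi_{\lambda,h}}

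\title{Sharp Complexity Bounds for Moreau--Yosida\\ Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-f-g}$ on $\R^d$, where $mI\preceq\nabla^2f\preceq L_fI$,
$\tr\nabla^2f\le\tau_f$, and $g$ is any convex $G$-Lipschitz function. We prove
that the Moreau--Yosida unadjusted Langevin algorithm (MYULA), with smoothing
parameter $\lambda$ and step size $h$, reaches $\sqrt m\,W_2(\mu_N,\pi)\le\eps$ after
\[
 N\lesssim\frac{\sqrt{L_f\tau_f}+G^2}{m\eps}\,
 \log\Bigl(2+\frac{\sqrt m\,W_2(\mu_0,\pi)}{\eps}\Bigr)
\]
iterations. For fixed $L_f/m$ and $G^2/m$, this lowers the best known bound with
near-linear accuracy dependence from $\widetilde O(d/\eps)$ to
$\widetilde O(\sqrt d/\eps)$. It also replaces the dependence $G^4/m^2$ by $G^2/m$.
In the customary range $h\le\lambda$ we prove a lower bound, for small $\eps$, that
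matches up to a universal constant, logarithm included. Outside that range MYULA can
do better. At $\lambda\approx h/2$ the smoothing and discretization errors of order
$hG^2$ cancel, and for fixed parameters the numerator $\sqrt{L_f\tau_f}+G^2$ improves
to $\sqrt{L_f(\tau_f+G^2)}+O(\eps^{1/5})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Posterior distributions in imaging and sparse regression often take the form
\[
 \pi(\mathrm dx)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with $f$ smooth and $g$ convex but not differentiable. MYULA \cite{DMP} runs the Euler
scheme for the Langevin diffusion after substituting the Moreau envelope $g_\lambda$
for $g$. A step costs one gradient of $f$ and one proximal map of $g$. Its invariant
law $\inv$ carries two errors: smoothing moves $\pi$ to
$\pi_\lambda\propto e^{-f-g_\lambda}$, and discretization moves $\pi_\lambda$ to $\inv$.

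The first error forces $\lambda$ to be small, and then the curvature of $g_\lambda$ can
reach $1/\lambda$. Xin and Zhang \cite{XZ1} showed that an average of this curvature,
the reference active trace, governs the leading term of their error bound. They obtained
$\widetilde O(\eps^{-2})$ iterations for several structured penalties and
$\widetilde O(\eps^{-3})$ in general. They later reached $\widetilde O(\eps^{-4/3})$
\cite{XZ2} and $\widetilde O(\eps^{-1})$ \cite{XZ3} for general $g$. These bounds
depend on the model parameters in different ways, and all are at least linear in $d$.

This paper determines the joint dependence on accuracy and model parameters.
Theorem~\ref{thm:main} gives
\[
 \sqrt m\,W_2(\inv,\pi_\lambda)\le Ch\bigl(\sqrt{L_f\tau_f}+G^2\bigr)
\]
with a universal constant. Neither $\lambda$ nor any average of the Moreau curvature
appears on the right. The bound comes from a quantitative expansion of the invariant
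law, in which the contribution of order $hG^2$ is a reweighting by
$\exp(-\frac h4|\nabla g_\lambda|^2)$. Smoothing reweights $\pi$ by approximately
$\exp(\frac\lambda2|\nabla g_\lambda|^2)$, so the two effects cancel at $\lambda=h/2$.

We prove three things.
\begin{enumerate}
\item The complexity bound in the abstract holds for every convex Lipschitz $g$ and
every $\eps\in(0,1]$. Up to a universal constant it is never larger than any of the
bounds in \cite{XZ1,XZ2,XZ3}.
\item For small $\eps$, no stable choice of parameters with $h\le\lambda$ improves that
bound by more than a universal factor. The term $\sqrt{L_f\tau_f}$ is necessary even
without the restriction $h\le\lambda$.
\item Taking $\lambda$ just above $h/2$ gives, up to the same logarithm,
\[
 N\lesssim\frac{\sqrt{L_f(\tau_f+G^2)}}{m\eps}
 +\frac{G^{8/5}(\tau_f+G^2)^{1/5}}{m\eps^{4/5}}.
\]
When $G^2\gg\sqrt{L_f\tau_f}$ and $\eps$ is small, this is below the lower bound for
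$h\le\lambda$.
\end{enumerate}

Section~\ref{sec:related} compares these results with earlier ones.
Sections~\ref{sec:prelim} and~\ref{sec:setup} contain the tools and assumptions.
Section~\ref{sec:main} states the theorems and proves the upper bounds from curvature
estimates established in Section~\ref{sec:curv}. Section~\ref{sec:examples} builds the
examples for the lower bounds. Two routine arguments are placed in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Wasserstein bounds for MYULA}

Durmus, Moulines and Pereyra \cite{DMP} analyzed MYULA under
$h\le(L_f+\lambda^{-1})^{-1}$, which implies $h\le\lambda$. The active-trace theorem of
\cite{XZ1} refines the convex-analytic method of \cite{DMM}. For smooth potentials with
$L$-Lipschitz gradient, Pedrotti and Whalley \cite{PW} bounded the Euler bias in
$\sqrt m\,W_2$ by $6hL\sqrt d$, and \cite{XZ2} adapts their corrector to $g_\lambda$.
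The closest result is that of \cite{XZ3}. It gives a bias of
$\widetilde O(h(\tau_f+G^2))$ under a more restrictive step-size condition than ours,
and the complexity
\[
 \widetilde O\Bigl[\frac{L_f\tau_f}{m^2}+\frac{L_fG}{m^{3/2}}
 +\frac1\eps\Bigl(\frac{\tau_f}m+\frac{G^3\sqrt{\tau_f}+G^4}{m^2}\Bigr)\Bigr].
\]
The table lists the iteration counts for $m\asymp L_f\asymp1$, without logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & general $g$, $G\asymp1$ & $\ell_1$ penalty, $G=\sqrt d$\\
\midrule
Active trace \cite{XZ1} & $d\,\eps^{-3}$ & $d^2\eps^{-2}$\\
\cite{PW} applied to $f+g_\lambda$ & $\sqrt d\,\eps^{-2}$ & $d^{3/2}\eps^{-2}$\\
Poisson corrector \cite{XZ2} & $d\,\eps^{-4/3}$ & $d^{4/3}\eps^{-4/3}$\\
Stationary residual \cite{XZ3} & $d\,\eps^{-1}$ & $d^2\eps^{-1}$\\
\midrule
Theorem~\ref{thm:main}, $h\le\lambda$ & $\sqrt d\,\eps^{-1}$ & $d\,\eps^{-1}$\\
Theorem~\ref{thm:main}, $\lambda\approx h/2$ & $\sqrt d\,\eps^{-1}$
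 & $\sqrt d\,\eps^{-1}+d\,\eps^{-4/5}$\\
\bottomrule
\end{tabular}
\end{center}
For $g=0$ our upper bound recovers the order $(L_f/m)\sqrt d/\eps$ of \cite{PW}. That
paper uses Gaussian targets to show that its dependence on $h$ and $d$, and separately
on $L_f/m$, is optimal. The non-Gaussian example in Section~\ref{sec:smoothblock} shows
that the product is needed.

\subsection{Origins of the techniques}

We share one part of our strategy with \cite{XZ3}: average a stationary law over one
step, test it through the generator, and conclude with Bochner's identity and Peyre's
inequality \cite{Peyre}. The bound on the mean active trace in Lemma~\ref{lem:incr} is
from \cite{XZ2}, and the rest of that lemma adapts Ledoux's proof of Buser's inequality
\cite{Ledoux}.

The improvement comes from three further steps. We truncate the Euler error, so that
its Girsanov density is controlled for $h$ as large as $d^{-1/2}$. We treat $f$ with the
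forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. We remove the
Hessian of $g_\lambda$ from the terms quadratic in $g_\lambda$ by a semigroup
interpolation, modeled on the commutator estimate of Ambrosio and Trevisan \cite{AT}.
The lower bounds rest on an expansion of Talay--Tubaro type \cite{TT}.

\subsection{Other transition kernels}

At $\lambda=h/2$ the map $I-h\nabla g_\lambda$ is the reflection $2\prox_{\lambda g}-I$.
This map also underlies the trapezoidal and implicit midpoint Langevin schemes, which
are known to be unbiased for Gaussian targets \cite{Wibisono,Klatzer}. Samplers with
rejection steps or stronger oracles can have polylogarithmic dependence on $1/\eps$
\cite{Mou,FYC}. Our upper and lower bounds concern only MYULA with constant parameters.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $Dz$ for a Jacobian, and
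$\mu(u)=\int u\dd\mu$. The letters $c,C$ stand for positive universal constants. The
class $C_b^\infty$ consists of smooth functions bounded together with all derivatives.
The class $\cS$ consists of smooth functions that grow at most polynomially together
with all derivatives. The Bregman divergence of $f$ is
$B_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$.

\subsection{Moreau--Yosida regularization}

For convex $G$-Lipschitz $g$, let $g_\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$, with
minimizer $\prox_{\lambda g}(x)$. The envelope is convex and $C^1$, and
$\nabla g_\lambda=(I-\prox_{\lambda g})/\lambda$. Moreover \cite{BC},
$|\nabla g_\lambda|\le G$, $\partial_\lambda g_\lambda=-\frac12|\nabla g_\lambda|^2$, and
\begin{equation}\label{eq:coco}
 \lambda|\nabla g_\lambda(x)-\nabla g_\lambda(y)|^2
 \le(x-y)\cdot(\nabla g_\lambda(x)-\nabla g_\lambda(y)).
\end{equation}

\subsection{The Langevin semigroup}\label{sec:semigroup}

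Let $U$ be $m$-strongly convex with $H:=\nabla^2U\in C_b^\infty$, and let
$\nu\propto e^{-U}$. We use $\ip\cdot\cdot$ and $\norm\cdot_p$ for the inner product and
$L^p$ norms of $\nu$, and $\norm\cdot=\norm\cdot_2$. The same norm symbols are used for
random variables. For vector fields, $\norm z_H^2=\ip z{Hz}$. Put
\[
 A=-\Delta+\nabla U\cdot\nabla,\qquad P_t=e^{-tA},
\]
acting componentwise on vector fields. Both operators preserve $\cS$, which justifies
the differentiations and integrations by parts below.

We take the following facts from \cite[Chapters 3--5]{BGL}. The operator $A$ is
self-adjoint with core $C_c^\infty$, and $\ip{Au}v=\ip{\nabla u}{\nabla v}$. Its
spectrum is discrete, with gap at least $m$. In particular, $A(C_c^\infty)$ is dense in
the mean-zero subspace of $L^2(\nu)$. The semigroup is a contraction from $L^p$ to $L^q$
when $q-1=e^{2mt}(p-1)$. Also
\begin{gather}
 \norm{Au}^2=\norm{\nabla^2u}^2+\norm{\nabla u}_H^2,\label{eq:bochner}\\
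 |\nabla P_tu|\le P_t|\nabla u|,\qquad 2t|\nabla P_tu|^2\le P_t(u^2).\label{eq:grad}
\end{gather}
Since $\nabla Au=A\nabla u+H\nabla u$, differentiating $P_{t-s}\nabla P_su$ in $s$ gives
\begin{equation}\label{eq:duhamel}
 P_t\nabla u-\nabla P_tu=\int_0^tP_{t-s}(H\nabla P_su)\dd s .
\end{equation}
By \cite[Chapter III, Theorem 1]{Stein}, a symmetric Markov semigroup extends to a
holomorphic family of contractions of $L^4$ on the sector $|\arg z|<\pi/4$. Cauchy's
formula then yields
\begin{equation}\label{eq:stein}
 \norm{(tA)^kP_tu}_4\le C\norm u_4,\qquad 0\le k\le4.
\end{equation}

\subsection{A transport inequality}

For mean-zero $\sigma\in L^2(\nu)$ let
$\norm\sigma_{-1}=\sup\{\ip\sigma u:\norm{\nabla u}\le1\}$. The spectral gap gives
$\sqrt m\norm\sigma_{-1}\le\norm\sigma$. Peyre \cite[Theorem 1]{Peyre} proved that
$W_2(\mu,\mu')\le2\sup\{\mu'(u)-\mu(u):\mu(|\nabla u|^2)\le1\}$. Hence, for probability
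densities $\rho,\rho'\in L^2(\nu)$ with $\rho'\ge\frac12$,
\begin{equation}\label{eq:peyre}
 W_2(\rho\nu,\rho'\nu)\le3\norm{\rho-\rho'}_{-1}.
\end{equation}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

\begin{assumption}[Smooth part]\label{ass:f}
$f\in C^2(\R^d)$, $mI\preceq\nabla^2f\preceq L_fI$ and $\tr\nabla^2f\le\tau_f$, where
$0<m\le L_f\le\tau_f$.
\end{assumption}

\begin{assumption}[Nonsmooth part]\label{ass:g}
$g:\R^d\to\R$ is convex and $G$-Lipschitz, where $G>0$.
\end{assumption}

These are the assumptions of \cite{XZ1}. Requiring $L_f\le\tau_f$ loses nothing, because
$L_f$ can be replaced by $\min\{L_f,\tau_f\}$. One can always take $\tau_f\le dL_f$. Define
\[
 \Lambda=\sqrt{L_f\tau_f}+G^2,\qquad T=\tau_f+G^2,\qquad \eta_t=\min\{1,(tT)^{1/4}\},
\]
so that $m\le L_f\le\Lambda\le T$. Let $U_\lambda=f+g_\lambda$ and
$\pi_\lambda\propto e^{-U_\lambda}$. MYULA is the chain
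\[
 X_{k+1}=X_k-h\nabla U_\lambda(X_k)+\sqrt{2h}\,\xi_{k+1}
\]
with independent standard Gaussian $\xi_k$. Its kernel is $Q$, the law of $X_k$ is
$\mu_k$, and $\mu_0$ has a finite second moment. We call $(\lambda,h)$ \emph{stable} if
\begin{equation}\label{eq:stable}
 h(8L_f+\lambda^{-1})\le2 .
\end{equation}
In that case $\lambda>h/2$, and the eigenvalues of $I-h\nabla^2U_\lambda$ lie in
$[-1+mh,1-mh]$ almost everywhere. By synchronous coupling, $Q$ is a
$(1-mh)$-contraction for $W_2$. It therefore has a unique invariant law $\inv$ with
finite second moment, and
\begin{equation}\label{eq:contract}
 W_2(\mu_N,\inv)\le e^{-mhN}W_2(\mu_0,\inv).
\end{equation}
We also use the Moreau bias bound of \cite[Proposition 5.9]{XZ1}, valid for all $\lambda>0$:
\begin{equation}\label{eq:moreau}
 \sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4 .
\end{equation}

\section{Main Result: Stationary Bias and Optimal Complexity}\label{sec:main}

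\begin{theorem}[Bias and complexity]\label{thm:main}
There are universal constants $c_0,c_1,C>0$ with the following property. Under
Assumptions~\ref{ass:f} and~\ref{ass:g}, every stable pair with $h\Lambda\le c_0$ satisfies
\begin{align}
 \sqrt m\,W_2(\inv,\pi_\lambda)&\le Ch\Lambda,\label{eq:main1}\\
 \sqrt m\,W_2(\inv,\pi)&\le
 C\bigl\{h\sqrt{L_fT}+(\lambda-h/2)G^2+hG^2\eta_h\bigr\}.\label{eq:main2}
\end{align}
For $0<\eps\le1$, choose either
\begin{equation}\label{eq:tune1}
 h=\frac{c_1\eps}{\Lambda},\qquad h\le\lambda\le\frac\eps{G^2},
\end{equation}
or
\begin{equation}\label{eq:tune2}
 h=c_1\Bigl[\frac{\sqrt{L_fT}}\eps
 +\min\Bigl\{\frac{G^2}\eps,\frac{G^{8/5}T^{1/5}}{\eps^{4/5}}\Bigr\}\Bigr]^{-1},
 \qquad\lambda=\frac h{2-8hL_f}.
\end{equation}
Then $\sqrt m\,W_2(\mu_N,\pi)\le\eps$ for all
\begin{equation}\label{eq:N}
 N\ge\frac1{mh}\log\Bigl(2+\frac{2\sqrt m\,W_2(\mu_0,\pi)}\eps\Bigr).
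\end{equation}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m,G>0$, $L_f\ge8m$ and $\tau_f\ge2L_f$. In dimension $d=\lfloor\tau_f/L_f\rfloor+3$
there are $f,g$ satisfying Assumptions~\ref{ass:f} and~\ref{ass:g}, and a number
$\eps_0>0$, for which the following holds. Let $0<\eps\le\eps_0$ and let $(\lambda,h)$ be
stable. Suppose that $\sqrt m\,W_2(\mu_N,\pi)\le\eps$ for every $\mu_0$ with
$\sqrt m\,W_2(\mu_0,\pi)\le1$. Then, with a universal $c>0$,
\[
 N\ge\frac{c\sqrt{L_f\tau_f}}{m\eps}\log\frac1\eps,
 \qquad\text{and if $h\le\lambda$,}\qquad
 N\ge\frac{c\Lambda}{m\eps}\log\frac1\eps .
\]
\end{theorem}

\begin{remark}[Scope]
The second lower bound matches \eqref{eq:tune1} and \eqref{eq:N}. The threshold $\eps_0$
may depend on the model parameters. We do not claim that the terms involving $G$ in
\eqref{eq:tune2} are optimal. The recursion of \cite{XZ1} also controls relative entropy
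and allows $h>2\lambda$; we treat neither.
\end{remark}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:examples}. For
\eqref{eq:main1} and \eqref{eq:main2}, Appendix~\ref{app:smooth} lets us assume that
$\nabla^2f$, $\nabla g$ and $\nabla g_\lambda$ belong to $C_b^\infty$. Through the end of
Section~\ref{sec:curv}, we use the notation of Section~\ref{sec:semigroup} with
$U=U_\lambda$ and abbreviate
\begin{gather*}
 L=L_f,\quad\tau=\tau_f,\quad F=\nabla g_\lambda,\quad H_\lambda=\nabla^2g_\lambda,
 \quad\Theta=|F|^2-\pi_\lambda(|F|^2),\\
 \delta=\sqrt{h\Lambda},\qquad\eta=\eta_h,\qquad\cE=h\sqrt{LT}+hG^2\eta .
\end{gather*}
We assume that $\delta$ is below a small universal constant. The definitions give
\begin{equation}\label{eq:scales}
 G\sqrt h\le\delta,\qquad hL\le h\sqrt{L\tau}\le\delta^2,\qquad
 \sqrt\delta\le\eta,\qquad\delta^2\eta\le\cE\le2\delta^2 .
\end{equation}
A bar denotes the average over $t\in[0,h]$, as in $\bar P=h^{-1}\int_0^hP_t\dd t$. Let
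$\mathrm dY_t=-\nabla U_\lambda(Y_t)\dd t+\sqrt2\dd W_t$ with $Y_0\sim\pi_\lambda$. This
process is stationary and reversible, and
$\norm{u(Y_t)-u(Y_0)}^2=2\ip u{(I-P_t)u}\le2t\norm{\nabla u}^2$. Finally, define
\begin{gather*}
 [u]^2=\ip u{hA(I+hA)^{-1}u}\le\min\{\norm u^2,h\norm{\nabla u}^2\},\\
 \beta(s)=\frac s{e^s-1},\qquad k(s)=\beta(s)-\frac{1-e^{-s}}s,
\end{gather*}
with $\beta(0)=1$ and $k(0)=0$. The next proposition collects the curvature estimates
that we need. It involves only the diffusion and is proved in Section~\ref{sec:curv}.

\begin{proposition}[Curvature estimates]\label{prop:curv}
Let $0\le t\le h$. Let $\phi\in C_c^\infty$ satisfy $\norm{A\phi}=1$, and put
$\alpha=F\cdot\nabla\phi$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{\nabla U_\lambda}^2\le2T$, \ $\norm{F(Y_t)-F(Y_0)}\le2G\eta$, \ and \
$\norm{(I-P_t)g_\lambda}\le2\delta\eta$;
\item $[\alpha]\le C\sqrt\delta$, \ and \
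$|\ip{P_tF-\nabla P_tg_\lambda}{\nabla u}|\le C\delta G\norm{\nabla u}$ for $u\in\Dom A$;
\item $\bigl|\ip F{(I-P_t)\nabla\phi}
 -\ip{(I-P_t)g_\lambda-\frac t2\Theta}{A\phi}\bigr|\le C\cE$;
\item $|\ip{k(hA)g_\lambda}\alpha|\le C\cE$.
\end{enumerate}
\end{proposition}

\subsection{A Truncated Euler Step}

For $0\le t\le h$ set
\begin{gather*}
 w_t=\nabla f(Y_t)-\nabla f(Y_0),\qquad M_t=\sqrt2\int_0^t\nabla^2f(Y_s)\dd W_s,\\
 \chi_t=\mathbf 1\{|w_t|^2\le\Lambda,\ |M_t|^2\le\Lambda\},\qquad
 b_t=F(Y_t)-F(Y_0)+\chi_tw_t .
\end{gather*}
Without the cutoff $\chi_t$, adding $b_t$ to the drift of $Y$ would produce one MYULA
step. With the cutoff, $|b_t|\le3\sqrt\Lambda$.

It\^o's formula gives $M_t=w_t+\int_0^t(A\nabla f)(Y_s)\dd s$. Reversing time on $[0,t]$
changes the sign of $w_t$ and preserves the integral. Setting $\widehat M_t=M_t-2w_t$,
we obtain the Lyons--Zheng decomposition
\begin{equation}\label{eq:LZ}
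 w_t=\tfrac12(M_t-\widehat M_t),\qquad
 (Y_t,\widehat M_t)\overset{\rm law}=(Y_0,M_t).
\end{equation}

\begin{lemma}[The cutoff is rarely active]\label{lem:rare}
For $t\le h$,
\[
 \norm{w_t}\le\norm{M_t}\le\sqrt{2hL\tau},\qquad\Pp(\chi_t=0)\le C\delta^4,\qquad
 \norm{(1-\chi_t)B_f(Y_0,Y_t)}\le C\delta^6 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:LZ}, $\norm{w_t}_q\le\norm{M_t}_q$ for all $q\ge1$. Since
$|\nabla^2f|^2\le L\tau$, It\^o's formula gives, for integers $j\ge1$,
\[
 \frac{\mathrm d}{\mathrm dt}\E|M_t|^{2j}\le2j\{L\tau+2(j-1)L^2\}\,\E|M_t|^{2j-2}.
\]
The case $j=1$ is the first claim. Let $n=\tau/L\ge1$ and $p=12+\lceil n\rceil\le14n$.
Induction on $j$ gives
$\E|M_t|^{2p}\le\{2t(L\tau+2pL^2)\}^p\le(58\delta^2\Lambda)^p$. By Markov's inequality,
$\Pp(\chi_t=0)\le2(58\delta^2)^p$, which proves the second claim.

Integration by parts gives
$\pi_\lambda(|\nabla f|^6\,\nabla f\cdot\nabla U_\lambda)\le7\tau\,\pi_\lambda(|\nabla f|^6)$.
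As $2\nabla f\cdot\nabla U_\lambda\ge|\nabla f|^2-G^2$, it follows that
$\norm{\nabla f}_8^2\le14T$. Now $0\le B_f(Y_0,Y_t)\le w_t\cdot(Y_t-Y_0)$. Reversibility
and the equation for $Y$ yield
\[
 \norm{B_f(Y_0,Y_t)}_4\le2\norm{\nabla f(Y_0)\cdot(Y_t-Y_0)}_4
 \le C\bigl(\sqrt h\norm{\nabla f}_4+h\norm{\nabla f}_8\norm{\nabla U_\lambda}_8\bigr).
\]
This is at most $C(1+hT)\le C\sqrt n$. By H\"older's inequality, the last norm in the
lemma is at most $C\sqrt n\,(58\delta^2)^{3+n/4}\le C\delta^6$.
\end{proof}

Define the Girsanov density and the truncated kernel by
\[
 Z_t=\exp\Bigl(\frac1{\sqrt2}\int_0^tb_s\cdot\mathrm dW_s-\frac14\int_0^t|b_s|^2\dd s\Bigr),
 \qquad\widetilde Qu(x)=\E[Z_hu(Y_h)\mid Y_0=x].
\]
Because $h|b_t|^2\le9\delta^2$, we have $\E[Z_h^4\mid Y_0]\le C$.

\begin{lemma}[A square-integrable invariant density]
The kernel $\widetilde Q$ has an invariant probability measure $\rho\pi_\lambda$ with
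$\rho\in L^2(\pi_\lambda)$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $|\widetilde Qu|\le C(P_h|u|^{4/3})^{3/4}$. By
hypercontractivity, $\widetilde Q$ is bounded from $L^p$ to $L^2$ for some $p<2$. Its
adjoint preserves probability densities and is bounded from $L^2$ to $L^{p'}$, where
$p'>2$. Interpolating between $L^1$ and $L^{p'}$ gives
$\norm{\widetilde Q^*\sigma}\le(C\norm\sigma)^\theta$ for all densities $\sigma$, with a
fixed $\theta<1$. Hence the sequence $(\widetilde Q^*)^j1$ is bounded in $L^2$. Any weak
limit point of its Ces\`aro means is an invariant density.
\end{proof}

Fix such a $\rho$ and put
\[
 R_t=\rho(Y_0)Z_t,\qquad\omega=\norm{R_h-1}<\infty .
\]
Since $R$ is a martingale, $\norm{R_t-1}\le\omega$ for $t\le h$. Under
$\widetilde\Pp=R_h\Pp$, both $Y_0$ and $Y_h$ have law $\rho\pi_\lambda$. By Girsanov's
theorem there is a $\widetilde\Pp$-Brownian motion $\widetilde W$, independent of $Y_0$,
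such that
\begin{equation}\label{eq:tilted}
 \mathrm dY_t-\sqrt2\dd\widetilde W_t=\{-\nabla U_\lambda(Y_t)+b_t\}\dd t
 =\{-\nabla U_\lambda(Y_0)-(1-\chi_t)w_t\}\dd t .
\end{equation}
Define $\rho_t(Y_t)=\E[R_t\mid Y_t]$ and $j_t(Y_t)=\E[R_tb_t\mid Y_t]$. Then
$\rho_0=\rho_h=\rho$, and It\^o's formula gives
\begin{equation}\label{eq:FP}
 \ip{\rho_t-\rho_0}u=\int_0^t\{-\ip{\rho_s}{Au}+\ip{j_s}{\nabla u}\}\dd s
\end{equation}
for $u\in C_c^\infty$, hence for $u\in\Dom A$. We call any $L^2$-bounded family that
satisfies \eqref{eq:FP} and has equal endpoints a \emph{periodic solution with flux $j$}.

\subsection{Closing the Stationary Equation}

\begin{lemma}[Oscillation within a step]\label{lem:periodic}
Let $\sigma_t$ be a periodic solution with flux $q$. Suppose that
$|\ip{q_t}{\nabla u}|\le J\norm{\nabla u}$ for all $t\le h$ and $u\in\Dom A$. Then
$|\ip{\sigma_0-\bar\sigma}u|\le\sqrt h\,J\,[u]$ for all $u\in L^2(\pi_\lambda)$.
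\end{lemma}

\begin{proof}
The mean of $\sigma_t$ is constant in time. Let $e_i$ be orthonormal eigenfunctions of
$A$ with eigenvalues $\nu_i>0$. Put $y_i(t)=\ip{\sigma_t}{e_i}$ and
$p_i(t)=\nu_i^{-1/2}\ip{q_t}{\nabla e_i}$. The fields $\nu_i^{-1/2}\nabla e_i$ are
orthonormal, so $\sum_ip_i(t)^2\le J^2$. We have $y_i'=-\nu_iy_i+\sqrt{\nu_i}\,p_i$ and
$y_i(0)=y_i(h)$. With $s=h\nu_i$, this gives
\[
 y_i(0)-\bar y_i=\frac1{h\sqrt{\nu_i}}\int_0^h
 \Bigl(\frac{se^{-\nu_i(h-t)}}{1-e^{-s}}-1\Bigr)p_i(t)\dd t .
\]
The mean square of the bracket over $[0,h]$ is
$\frac s2\coth\frac s2-1\le\min\{\frac{s^2}{12},\frac s2\}\le\frac{s^2}{1+s}$. Thus
$|y_i(0)-\bar y_i|^2\le h\frac s{1+s}\overline{p_i^2}$. Apply Cauchy--Schwarz in $i$.
\end{proof}

\begin{proposition}[Expansion of the invariant density]\label{prop:expansion}
We have $\omega\le C\delta\eta$ and
\[
 \sqrt m\,\norm{\rho-1+\tfrac h4\Theta}_{-1}\le C\cE .
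\]
\end{proposition}

\begin{proof}
We estimate the mean-zero function
\[
 r=\bar\rho-1-(I-\bar P)g_\lambda+\tfrac h4\Theta
\]
in $L^2$. It suffices to test it against $A\phi$, with $\phi$ and $\alpha$ as in
Proposition~\ref{prop:curv}. Write $v=\nabla\phi$. By \eqref{eq:bochner},
$\norm{Dv}^2+\norm v_H^2=1$, so $\norm{v(Y_t)-v(Y_0)}\le\sqrt{2t}$. Equation
\eqref{eq:FP} at time $h$ reads
\begin{equation}\label{eq:avg}
 \ip{\bar\rho-1}{A\phi}=\frac1h\int_0^h\E[R_t\,b_t\cdot v(Y_t)]\dd t .
\end{equation}

\emph{Step 1: the smooth part of $b_t$.} By \eqref{eq:LZ},
\[
 w_t\cdot v(Y_t)=S_t+\tfrac12M_t\cdot\{v(Y_t)-v(Y_0)\},\qquad
 S_t=\tfrac12M_t\cdot v(Y_0)-\tfrac12\widehat M_t\cdot v(Y_t).
\]
The two halves of $S_t$ have the same law. Hence $\E S_t=0$ and
\[
 \norm{S_t}^2\le2\int_0^t\norm{\nabla^2f(Y_s)v(Y_0)}^2\dd s
 \le4\int_0^t(L\norm v_H^2+2sL^2)\dd s\le C\delta^2,
\]
where we compared $v(Y_0)$ with $v(Y_s)$ and used $(\nabla^2f)^2\preceq LH$. By
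Lemma~\ref{lem:rare}, $\norm{R_t\chi_t-1}\le\omega+C\delta^2$ and
$\norm{R_t\chi_tM_t}\le\sqrt\Lambda\,\omega+\sqrt{2hL\tau}$. Since
$\E[R_t\chi_tS_t]=\E[(R_t\chi_t-1)S_t]$, we get
\[
 |\E[R_t\chi_tw_t\cdot v(Y_t)]|\le C(\delta\omega+\delta^3+h\sqrt{L\tau})
 \le C(\delta\omega+\cE).
\]

\emph{Step 2: the nonsmooth part of $b_t$.} We have
\[
 \{F(Y_t)-F(Y_0)\}\cdot v(Y_t)=\alpha(Y_t)-\alpha(Y_0)-F(Y_0)\cdot\{v(Y_t)-v(Y_0)\}.
\]
Multiply by $R_t$ and take expectations. The first two terms give
$\ip{\rho_t-\rho}\alpha$. The last gives $\ip F{(I-P_t)v}$, with an error of at most
$\omega G\sqrt{2h}$. Combining \eqref{eq:avg}, Step 1 and
Proposition~\ref{prop:curv}(iii), we obtain
\begin{equation}\label{eq:key}
 |\ip r{A\phi}|\le|\ip{\bar\rho-\rho}\alpha|+C(\delta\omega+\cE).
\end{equation}

\emph{Step 3: the bound on $\omega$.} Proposition~\ref{prop:curv}(i) and
Lemma~\ref{lem:rare} give $\norm{b_t}\le C\sqrt\Lambda\,\eta$. Therefore
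\begin{equation}\label{eq:flux}
 \norm{j_t}\le\norm{R_tb_t}\le C\sqrt\Lambda\,(\omega+\eta).
\end{equation}
By Lemma~\ref{lem:periodic} and Proposition~\ref{prop:curv}(ii), both
$\norm{\rho-\bar\rho}$ and $|\ip{\bar\rho-\rho}\alpha|$ are at most
$C\delta(\omega+\eta)$. By \eqref{eq:key} and \eqref{eq:scales}, so is $\norm r$. Also
$\norm{(I-\bar P)g_\lambda}\le2\delta\eta$ and $h\norm\Theta\le\delta^2$. Hence
$\norm{\rho-1}\le C\delta(\omega+\eta)$. It\^o's isometry now gives
\[
 \omega^2=\norm{\rho-1}^2+\frac12\int_0^h\norm{R_tb_t}^2\dd t
 \le C\delta^2(\omega+\eta)^2 .
\]
As $\omega$ is finite and $\delta$ is small, $\omega\le C\delta\eta$. In particular,
$\delta\omega\le C\cE$.

\emph{Step 4: the leading oscillation.} Let
$\sigma_t=g_\lambda-\{tA+\beta(hA)\}P_tg_\lambda$. Differentiation gives
$\partial_t\sigma_t=-A\sigma_t+A(I-P_t)g_\lambda$, and the identity
$(s+\beta(s))e^{-s}=\beta(s)$ gives $\sigma_h=\sigma_0$. So $\sigma_t$ is a mean-zero
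periodic solution with flux $F-\nabla P_tg_\lambda$. Averaging its equation shows that
$\bar\sigma=(I-\bar P)g_\lambda$, whence $\bar\sigma-\sigma_0=k(hA)g_\lambda$.

The difference $\rho_t-\sigma_t$ is a periodic solution with flux
\[
 \{j_t-(F-P_tF)\}-\{P_tF-\nabla P_tg_\lambda\}.
\]
By reversibility, $\E[F(Y_0)\mid Y_t]=P_tF(Y_t)$. The first brace therefore has norm at
most $\norm{(R_t-1)b_t}+\norm{w_t}\le C\sqrt\Lambda\,\delta$. The second brace is
controlled by Proposition~\ref{prop:curv}(ii). Lemma~\ref{lem:periodic} applies with
$J=C\sqrt\Lambda\,\delta$ and gives
\[
 |\ip{\bar\rho-\rho-k(hA)g_\lambda}\alpha|\le C\delta^2[\alpha]\le C\delta^{5/2}\le C\cE .
\]
Proposition~\ref{prop:curv}(iv) and \eqref{eq:key} now yield $\norm r\le C\cE$.

\emph{Step 5: conclusion.} Write
$\rho-1+\frac h4\Theta=(\rho-\bar\rho)+(I-\bar P)g_\lambda+r$. Lemma~\ref{lem:periodic}
and \eqref{eq:flux} give $\norm{\rho-\bar\rho}_{-1}\le Ch\sqrt\Lambda$. From
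$\ip{(I-P_t)g_\lambda}u=\int_0^t\ip{\nabla P_sg_\lambda}{\nabla u}\dd s$ we get
$\norm{(I-\bar P)g_\lambda}_{-1}\le hG\le h\sqrt\Lambda$. The claim follows because
$h\sqrt{m\Lambda}\le\cE$ and $\sqrt m\norm r_{-1}\le\norm r$.
\end{proof}

\subsection{Removing the Truncation}

\begin{lemma}\label{lem:untruncate}
If $(\lambda,h)$ is stable, then $\sqrt m\,W_2(\inv,\rho\pi_\lambda)\le C\delta^3\le C\cE$.
\end{lemma}

\begin{proof}
Work under $\widetilde\Pp$. On an enlarged space, take $X\sim\inv$ optimally coupled
with $Y_0$ and such that $(X,Y_0)$ is independent of $\widetilde W$. Then
$X'=X-h\nabla U_\lambda(X)+\sqrt2\,\widetilde W_h$ has law $\inv$. Put
\begin{gather*}
 e=X-Y_0,\qquad a_f=\nabla f(X)-\nabla f(Y_0),\qquad a_g=F(X)-F(Y_0),\\
 \zeta=\int_0^h(1-\chi_t)w_t\dd t,\qquad
 \mathcal I=\int_0^h(1-\chi_t)B_f(Y_0,Y_t)\dd t .
\end{gather*}
By \eqref{eq:tilted}, $X'-Y_h=e-ha_g-ha_f+\zeta$. The identities
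\[
 e\cdot w_t=B_f(X,Y_0)+B_f(Y_0,Y_t)-B_f(X,Y_t),\qquad e\cdot a_f=B_f(X,Y_0)+B_f(Y_0,X)
\]
imply $e\cdot(\zeta-ha_f)\le\mathcal I-hB_f(Y_0,X)$.

Since $f$ is convex and $L$-smooth, $|\nabla f(x)-\nabla f(y)|^2\le2LB_f(x,y)$. Hence
$|a_f|^2\le2LB_f(Y_0,X)$ and $|\zeta|^2\le2hL\mathcal I$. With $\theta=4hL$, stability
says that $h/\lambda\le2(1-\theta)$. Young's inequality and \eqref{eq:coco} give
\[
 |ha_g+ha_f-\zeta|^2\le\frac{h^2|a_g|^2}{1-\theta}+\frac2\theta(h^2|a_f|^2+|\zeta|^2)
 \le2h\,e\cdot a_g+hB_f(Y_0,X)+\mathcal I .
\]
Expanding the square, we find
\[
 |X'-Y_h|^2\le|e|^2-hB_f(Y_0,X)+3\mathcal I\le(1-mh/2)|e|^2+3\mathcal I .
\]
The pair $(X',Y_h)$ again couples $\inv$ and $\rho\pi_\lambda$. By Cauchy--Schwarz and
Lemma~\ref{lem:rare},
$mW_2^2(\inv,\rho\pi_\lambda)\le6h^{-1}\E[R_h\mathcal I]\le C(1+\omega)\delta^6$.
\end{proof}

\subsection{Moreau Approximation Bias to First Order}

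\begin{lemma}\label{lem:tilt}
If $\lambda\le h$, then $\rho'=\mathrm d\pi/\mathrm d\pi_\lambda$ satisfies
$\rho'\ge\frac12$ and $\norm{\rho'-1+\frac\lambda2\Theta}\le C\cE$.
\end{lemma}

\begin{proof}
Let $q=g-g_\lambda=\frac12\int_0^\lambda|\nabla g_s|^2\dd s$, so that
$0\le q\le\lambda G^2/2\le\delta^2/2$. Then
$\rho'=e^{-q}/\pi_\lambda(e^{-q})\ge\frac12$, and
$|\rho'-1+q-\pi_\lambda(q)|\le C\delta^4$ pointwise. Next,
\begin{gather*}
 0\le-\partial_s|\nabla g_s|^2=2\nabla g_s\cdot\nabla^2g_s\nabla g_s\le2G^2\Delta g_s,\\
 \pi_\lambda(\Delta g_s)=\ip{\nabla g_s}{\nabla U_\lambda}\le G\sqrt{2T}.
\end{gather*}
So $q-\frac\lambda2|F|^2$ takes values in $[0,\lambda G^2]$, and its mean is at most
$\frac12\lambda^2G^3\sqrt{2T}\le\lambda^2G^2T$. Its $L^2$ norm is therefore at most
$\lambda G^2\min\{1,\sqrt{\lambda T}\}\le hG^2\eta$. Subtracting the mean does not
increase this norm.
\end{proof}

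\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:expansion} gives
$\sqrt m\norm{\rho-1}_{-1}\le C\cE+hG^2\le Ch\Lambda$. Together with \eqref{eq:peyre} and
Lemma~\ref{lem:untruncate}, this proves \eqref{eq:main1}.

If $\lambda\ge h$, then $h\le\lambda\le2(\lambda-h/2)$, and \eqref{eq:main2} follows from
\eqref{eq:main1} and \eqref{eq:moreau}. If $\lambda<h$,
Proposition~\ref{prop:expansion} and Lemma~\ref{lem:tilt} give
\[
 \sqrt m\,\norm{\rho-\rho'}_{-1}\le C\cE+\tfrac12(\lambda-h/2)\norm\Theta
 \le C\cE+(\lambda-h/2)G^2 .
\]
Then \eqref{eq:peyre} and Lemma~\ref{lem:untruncate} prove \eqref{eq:main2}.

For small $c_1$, both tunings are stable and satisfy $h\Lambda\le c_1\le c_0$. Under
\eqref{eq:tune1}, the bounds \eqref{eq:main1} and \eqref{eq:moreau} give
$\sqrt m\,W_2(\inv,\pi)\le Cc_1\eps+\eps/4\le\eps/2$. Under \eqref{eq:tune2},
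$\lambda-h/2\le4h^2L$, and each of the three terms in braces in \eqref{eq:main2} is at
most $c_1\eps$. So again $\sqrt m\,W_2(\inv,\pi)\le\eps/2$. In both cases,
\eqref{eq:contract} and \eqref{eq:N} give
\[
 \sqrt m\,W_2(\mu_N,\inv)\le e^{-mhN}\{\sqrt m\,W_2(\mu_0,\pi)+\eps/2\}\le\eps/2.\qedhere
\]
\end{proof}

\section{Bounding the Curvature Terms}\label{sec:curv}

This section proves Proposition~\ref{prop:curv}. No constant below uses a pointwise
upper bound on $H_\lambda$. By \eqref{eq:grad}, we have pointwise
\begin{equation}\label{eq:pointwise}
 |P_sF|\le G,\qquad|\nabla P_sg_\lambda|\le G,\qquad|DP_sF|\le G/\sqrt{2s}.
\end{equation}

\subsection{Increments along the diffusion}

\begin{lemma}\label{lem:incr}
We have $\norm{\nabla U_\lambda}^2\le2T$ and, for every $t>0$,
\[
 \ip F{(I-P_t)F}\le2G^2\eta_t^2,\qquad\ip{Ag_\lambda}{(I-P_t)g_\lambda}\le4G^2\eta_t^2 .
\]
\end{lemma}

\begin{proof}
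As in \cite[Lemma 7.1]{XZ2}, integration by parts gives
\[
 \pi_\lambda(\tr H_\lambda)=\ip F{\nabla U_\lambda}\le G\norm{\nabla U_\lambda},\qquad
 \norm{\nabla U_\lambda}^2=\pi_\lambda(\tr H)\le\tau+G\norm{\nabla U_\lambda}.
\]
Hence $\pi_\lambda(\tr H)\le2T$ and $\pi_\lambda(\tr H_\lambda)\le G\sqrt{2T}$. Both
quadratic forms in the lemma are at most $G^2$, so we may assume $tT\le1$. Convexity
gives $|H_\lambda|\le\tr H_\lambda$. By \eqref{eq:pointwise},
\[
 \ip F{(I-P_t)F}=\int_0^t\ip{H_\lambda}{DP_sF}\dd s\le2G^2\sqrt{tT}.
\]
By \eqref{eq:duhamel}, the second form equals the first plus
$\int_0^t\ip{P_{t-s}F}{H\nabla P_sg_\lambda}\dd s$. This integral is at most $2G^2tT$.
\end{proof}

Since $(1-e^{-s})^2\le s(1-e^{-s})$, the lemma proves Proposition~\ref{prop:curv}(i). The
inequalities $s^je^{-2s}\le C(1-e^{-s})$ for $1\le j\le6$ and the spectral theorem also
give, for all $t>0$ and $j=1,2,3$,
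\begin{equation}\label{eq:spectral}
 \norm{F-P_tF}+\sqrt t\,\norm{DP_tF}+t\norm{AP_tF}+\norm{\nabla(tA)^jP_tg_\lambda}
 \le CG\eta_t .
\end{equation}

\subsection{Curvature as a quadratic form}

\begin{lemma}\label{lem:form}
For $z\in\cS^d$, and for $z=\nabla u$ with $u\in\Dom A$,
\[
 \norm z_H^2\le2\Lambda\norm z^2+4G\norm z\norm{Dz}.
\]
\end{lemma}

\begin{proof}
Let $\nabla^*z=z\cdot\nabla U_\lambda-\Div z$. Two integrations by parts give
$\norm{\nabla^*z}^2=\pi_\lambda(\tr[(Dz)^2])+\norm z_H^2$, so
$\norm{\nabla^*z}\le\norm{Dz}+\norm z_H$. Expanding $\ip z{\nabla(F\cdot z)}$ gives
\[
 \ip z{H_\lambda z}=\ip{\nabla^*z}{F\cdot z}-\ip F{(Dz)z}
 \le2G\norm z\norm{Dz}+\tfrac12G^2\norm z^2+\tfrac12\norm z_H^2 .
\]
Add $\ip z{\nabla^2f\,z}\le L\norm z^2$ and rearrange. The case $z=\nabla u$ follows by
density and \eqref{eq:bochner}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}(ii)]
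Let $u=h(I+hA)^{-1}\alpha$. Then
$[\alpha]^2=\ip{\nabla\alpha}{\nabla u}=h^{-1}\norm{\nabla u}^2+\norm{Au}^2$.
Lemma~\ref{lem:form} and \eqref{eq:bochner} give $\norm{\nabla u}_H^2\le6\delta[\alpha]^2$.
Since $\nabla\alpha=H_\lambda\nabla\phi+\nabla^2\phi\,F$ and $0\preceq H_\lambda\preceq H$,
\[
 [\alpha]^2\le\norm{\nabla\phi}_H\norm{\nabla u}_H+G\norm{\nabla^2\phi}\norm{\nabla u}
 \le C\sqrt\delta\,[\alpha].
\]

For the second claim it suffices to take $u\in C_c^\infty$. By symmetry and
\eqref{eq:duhamel},
\[
 \ip{P_tF-\nabla P_tg_\lambda}{\nabla u}=\ip F{P_t\nabla u-\nabla P_tu}
 =\int_0^t\ip{P_{t-s}F}{H\nabla P_su}\dd s .
\]
We have $\norm{\nabla^2P_su}\le\norm{AP_su}\le s^{-1/2}\norm{\nabla u}$. Put
$a(s)=2\Lambda+4Gs^{-1/2}$. Lemma~\ref{lem:form} and \eqref{eq:pointwise} give
$\norm{P_sF}_H^2\le a(s)G^2$ and $\norm{\nabla P_su}_H^2\le a(s)\norm{\nabla u}^2$. As
$\int_0^ha\le10\delta$, Cauchy--Schwarz finishes the proof.
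\end{proof}

\subsection{A commutator identity}

The remaining two terms are quadratic in $g_\lambda$. Their symmetry lets us move a
derivative from $g_\lambda$ to the test function. Fix $\phi\in\cS$, put $\psi=A\phi$, and
for $a,b\in\cS$ define
\[
 \mathcal C(a,b)=\ip a{\nabla\phi\cdot\nabla b},\qquad
 K(a,b)=2\ip{\nabla a}{\nabla^2\phi\,\nabla b}+\ip\psi{\nabla a\cdot\nabla b}.
\]
For vector-valued $a,b$, we sum over components. By \eqref{eq:bochner},
\begin{equation}\label{eq:K}
 |K(a,b)|\le3\norm\psi\,\bigl\lVert\,|Da|\,|Db|\,\bigr\rVert .
\end{equation}

\begin{lemma}\label{lem:comm}
For $r>0$ and $a_s=P_sa$,
\[
 \mathcal C(a-a_r,a)=\int_0^{r/2}
 \bigl\{K(a_{r-s},a_s)+\ip\psi{(a_s-a_{r-s})\cdot Aa_s}\bigr\}\dd s .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\mathcal C(a,b)+\mathcal C(b,a)=\ip\psi{a\cdot b}$ and
$\mathcal C(Aa,b)+\mathcal C(Ab,a)=K(a,b)$. Therefore
\[
 \frac{\mathrm d}{\mathrm ds}\mathcal C(a_{r-s},a_s)
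 =K(a_{r-s},a_s)-\ip\psi{a_{r-s}\cdot Aa_s},\qquad
 \frac{\mathrm d}{\mathrm ds}\mathcal C(a_s,a_s)=-\ip\psi{a_s\cdot Aa_s}.
\]
Subtract the second identity from the first and integrate over $[0,r/2]$.
\end{proof}

\begin{lemma}\label{lem:quad}
For every $r>0$ and $\phi\in\cS$,
\begin{align}
 |\ip{P_rF}{H_\lambda\nabla\phi}-\tfrac12\ip\Theta{A\phi}|
 &\le CG^2\eta_r\norm{A\phi},\label{eq:quad1}\\
 r^2|\ip{A^3P_rg_\lambda}{F\cdot\nabla\phi}|&\le CG^2\eta_r\norm{A\phi}.\label{eq:quad2}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:comm} with $a=F$. Since $\mathcal C(F,F)=\frac12\ip\Theta\psi$, the
left side of \eqref{eq:quad1} is $|\mathcal C(a-a_r,a)|$. For $s\le r/2$, the bounds
\eqref{eq:K}, \eqref{eq:pointwise} and \eqref{eq:spectral} give
$|K(a_{r-s},a_s)|\le CG^2\eta_r(rs)^{-1/2}\norm\psi$, whose integral has the required
size. For the other term, let $d_s=a_s-a_{r-s}$. Then $\partial_sd_s=-Aa_s-Aa_{r-s}$ and
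$d_{r/2}=0$, so
\[
 \int_0^{r/2}d_s\cdot Aa_s\dd s=\tfrac12|d_0|^2-\int_0^{r/2}d_s\cdot Aa_{r-s}\dd s .
\]
By $|d_s|\le2G$ and \eqref{eq:spectral}, the right side has $L^2$ norm at most
$CG^2\eta_r$. This proves \eqref{eq:quad1}.

Now take $a=g_\lambda$. Integration by parts gives
\[
 \norm{Aa_s}_4^4=3\ip{\nabla a_s}{(Aa_s)^2\nabla Aa_s}\le3G\norm{Aa_s}_4^2\norm{\nabla Aa_s}.
\]
So $\norm{Aa_s}_4\le CG\sqrt{\eta_s/s}$ by \eqref{eq:spectral}. Splitting
$P_s=P_{s/2}P_{s/2}$ and using first \eqref{eq:stein} and then \eqref{eq:grad}, we get
\begin{equation}\label{eq:L4}
 \norm{(sA)^ja_s}_4\le CG\sqrt{s\eta_s},\qquad
 \norm{\nabla(sA)^ja_s}_4\le CG\sqrt{\eta_s},\qquad1\le j\le4 .
\end{equation}
By Lemma~\ref{lem:comm}, $\ip{(I-P_r)g_\lambda}{F\cdot\nabla\phi}=r\Gamma(r)$, where
\[
 \Gamma(r)=\int_0^{1/2}\bigl\{K(a_{(1-\theta)r},a_{\theta r})
 +\ip\psi{(a_{\theta r}-a_{(1-\theta)r})Aa_{\theta r}}\bigr\}\dd\theta .
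\]
Let $\mathsf D=r\,\mathrm d/\mathrm dr$. The left side of \eqref{eq:quad2} equals
$|r^2(r\Gamma)'''|=|\mathsf D^3\Gamma-\mathsf D\Gamma|$. For $i\ge1$, the function
$\mathsf D^ia_{\theta r}$ is a fixed linear combination of $(sA)^ja_s$, $1\le j\le i$,
evaluated at $s=\theta r$. The same holds with $1-\theta$ in place of $\theta$.

Expand $\mathsf D\Gamma$ and $\mathsf D^3\Gamma$ by Leibniz's rule. In each $K$ term at
least one argument is differentiated. If exactly one is, use \eqref{eq:spectral} for it
and \eqref{eq:pointwise} for the other. If both are, use \eqref{eq:L4}. In either case
\eqref{eq:K} gives the bound $CG^2\eta_r\norm\psi$. For the remaining terms,
\eqref{eq:L4} gives, for $0\le i\le3$,
\[
 \norm{\mathsf D^i(a_{\theta r}-a_{(1-\theta)r})}_4\le CG\sqrt{r\eta_r},\qquad
 \norm{\mathsf D^iAa_{\theta r}}_4\le CG\sqrt{\eta_r/(\theta r)}.
\]
When $i=0$, the first of these follows by integrating $\norm{Aa_s}_4$ over $[0,r]$. Each
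remaining term is thus at most $CG^2\eta_r\theta^{-1/2}\norm\psi$, which is integrable
in $\theta$.
\end{proof}

\subsection{The two quadratic terms}

\begin{proof}[Proof of Proposition~\ref{prop:curv}(iii)]
By \eqref{eq:duhamel},
\[
 \ip F{(I-P_t)\nabla\phi}=\ip{(I-P_t)g_\lambda}{A\phi}
 -\int_0^t\ip{P_{t-s}F}{(\nabla^2f+H_\lambda)\nabla P_s\phi}\dd s .
\]
The part of the integrand containing $\nabla^2f$ is bounded in absolute value by
$G\sqrt L\,\norm{\nabla P_s\phi}_H\le G\sqrt L$. By \eqref{eq:quad1} applied to
$P_s\phi$, the part containing $H_\lambda$ is within $CG^2\eta$ of
$\frac12\ip{P_s\Theta}{A\phi}$. Finally,
\[
 \norm{P_s\Theta-\Theta}\le\norm{\Theta(Y_s)-\Theta(Y_0)}
 \le2G\norm{F(Y_s)-F(Y_0)}\le4G^2\eta .
\]
The total error is at most $Ch(G\sqrt L+G^2\eta)\le C\cE$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curv}(iv)]
For $s>0$, Taylor's formula gives
\[
 k(s)=-\frac{e^s-2+e^{-s}-s^2}{s(e^s-1)}
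 =-\frac{s^3}{e^s-1}\int_{-1}^1\frac{(1-|u|)^3}6e^{-su}\dd u .
\]
Expanding $(e^s-1)^{-1}=\sum_{n\ge1}e^{-ns}$, we obtain
\[
 k(s)=-s^3\int_0^\infty\Omega(t)e^{-st}\dd t,\qquad
 \Omega(t)=\frac16\sum_{n\ge1}(1-|t-n|)_+^3\le\min\{t^3,1\}.
\]
Thus $k(hA)g_\lambda=-h^3\int_0^\infty\Omega(t)A^3P_{ht}g_\lambda\dd t$. Since
$\eta_{ht}\le\eta\max\{1,t^{1/4}\}$, the bound \eqref{eq:quad2} yields
\[
 |\ip{k(hA)g_\lambda}\alpha|\le ChG^2\eta\int_0^\infty\min\{t,t^{-7/4}\}\dd t\le C\cE.
 \qedhere
\]
\end{proof}

\section{Examples and Matching Lower Bounds}\label{sec:examples}

Rescaling space multiplies $m,L_f,\tau_f,G^2,1/h,1/\lambda$ by a common factor and
preserves $\sqrt m\,W_2$. We therefore take $m=\frac12$, so that $L_f\ge4$. In both
examples, the stiffness of some coordinates depends on one slow coordinate. The bias
then appears in the mean of the slow coordinate, which the next lemma computes. Its
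proof is in Appendix~\ref{app:mean}.

\begin{lemma}[First-order bias of a mean]\label{lem:mean}
Fix $f,g$ satisfying the standing assumptions, with $\nabla^2f,\nabla g\in C_b^\infty$,
and let $V=f+g$. As $h,\lambda\to0$ through stable pairs,
\[
 \inv(x_1)-\pi(x_1)=-\frac h4\Cov_\pi(x_1,|\nabla V|^2)
 +\frac\lambda2\Cov_\pi(x_1,|\nabla g|^2)+o(h+\lambda).
\]
Moreover, $\Cov_\pi(x_1,|\nabla V|^2)=\Cov_\pi(x_1,\Delta V)$.
\end{lemma}

\subsection{A smooth potential}\label{sec:smoothblock}

Let $n=\lfloor\tau_f/L_f\rfloor-1$, so that $n\ge1$ and $n\ge\tau_f/(3L_f)$.

\begin{proposition}\label{prop:ex1}
There is a function $f_1$ on $\R^{1+n}$ with $\frac12I\preceq\nabla^2f_1\preceq L_fI$
and $\tr\nabla^2f_1\le\frac32+nL_f$ such that, for $g=0$ and all small $h$,
$|\inv(x_1)-\pi(x_1)|\ge ch\sqrt{L_f\tau_f}$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^n$, and put
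\[
 u_0(z)=\tanh\bigl(\sqrt{n+|z|^2}-\sqrt{2n}\bigr),\qquad u=u_0-\gamma(u_0).
\]
Then $u\in C_b^\infty$, $|u|\le2$, $|\nabla u|\le1$, $\norm{\nabla^2u}_{\rm op}\le2$ and
$|\Delta u|\le2\sqrt n$. The product $(|z|^2-n)u_0$ is nonnegative, and
$u_0\ge\tanh\frac14$ when $|z|^2\ge n+\sqrt n$. The probability of that event is positive
for each $n$ and has a positive limit by the central limit theorem. Gaussian integration
by parts therefore gives
\[
 \gamma(\Delta u)=\gamma\bigl((|z|^2-n)u_0\bigr)\ge c\sqrt n .
\]
With $\ell=2L_f/3\ge1$ and $0<\theta\le\frac16$, define
\[
 \Phi(x_1,z)=\tfrac12(x_1^2+|z|^2)+\theta u(z)\sin x_1,\qquad
 f_1(x_1,y)=\Phi(x_1,\sqrt\ell\,y).
\]
The Hessian of $\Phi$ lies between $\frac12I$ and $\frac32I$, which gives the stated
bounds on $\nabla^2f_1$. Up to an additive constant,
$\Delta f_1=\theta\{\ell\Delta u(z)-u(z)\}\sin x_1$ at $z=\sqrt\ell\,y$. Under $\pi$, the
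density of $(x_1,z)$ relative to the standard Gaussian is uniformly within $C\theta$ of
$1$. Hence
\[
 \Cov_\pi(x_1,\Delta f_1)\ge\theta\ell\{e^{-1/2}\gamma(\Delta u)-C\theta\sqrt n\}.
\]
For a small universal $\theta$, this is at least $c\sqrt{L_f\tau_f}$. The chain does not
depend on $\lambda$, so we may apply Lemma~\ref{lem:mean} with $\lambda=h$.
\end{proof}

\subsection{A Lipschitz penalty in two dimensions}

\begin{proposition}\label{prop:ex2}
Let $a(x)=1+\log(1+e^x)$, and on $\R^2$ put
\[
 f_2(x)=\tfrac12|x|^2,\qquad g(x)=\sqrt{a(x_1)^2+G^2x_2^2}.
\]
There is a universal $G_0\ge1$ such that, for $G\ge G_0$, the function $g$ is convex and
$G$-Lipschitz, and $|\inv(x_1)-\pi(x_1)|\ge c\lambda G^2$ for all sufficiently small
$h\le\lambda$.
\end{proposition}

\begin{proof}
The function $a$ is convex, $a\ge1$, $0<a'<1$ and $a'\in C_b^\infty$. So $g$ is convex
and $G$-Lipschitz, with $\nabla g\in C_b^\infty$. Substitute $z=Gx_2$ and let
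$G\to\infty$. By dominated convergence, both $G^{-2}\Cov_\pi(x_1,|\nabla g|^2)$ and
$G^{-2}\Cov_\pi(x_1,|\nabla V|^2)$ tend to
\[
 \Cov_\nu\Bigl(x_1,\frac{z^2}{a(x_1)^2+z^2}\Bigr),\qquad
 \nu\propto\exp\bigl\{-\tfrac12x_1^2-\sqrt{a(x_1)^2+z^2}\bigr\}.
\]
Given $x_1$, the variable $t=z/a$ has density proportional to $e^{-a\sqrt{1+t^2}}$. The
derivative in $a$ of the conditional mean of $t^2/(1+t^2)$ is
$-\Cov(t^2/(1+t^2),\sqrt{1+t^2})$. This is negative, because both functions increase
strictly with $|t|$. The conditional mean is thus strictly decreasing in $x_1$, and the
limit is a universal number $-c_*<0$.

Choose $G_0$ so that both covariances lie in $[-1.1c_*G^2,-0.9c_*G^2]$ for $G\ge G_0$.
For small $h\le\lambda$, Lemma~\ref{lem:mean} gives
\[
 \inv(x_1)-\pi(x_1)\le c_*G^2(0.275h-0.45\lambda)+o(\lambda)\le-c_*G^2\lambda/10.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}

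\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\R\times\R^{1+n}\times\R^2$, let $f$ be the sum of $mx_0^2/2$, $f_1$ and $f_2$, each
acting on its own block. Its Hessian trace is at most $4+nL_f\le\tau_f$. If $G\ge G_0$,
let $g$ be the penalty of Proposition~\ref{prop:ex2} on the last block. Otherwise let
$g=0$. The target and the chain both factor over the three blocks.

Take $\eps_0<1$. Applying the hypothesis repeatedly gives
$\sqrt m\,W_2(\pi Q^{jN},\pi)\le\eps$ for every $j$. Letting $j\to\infty$, we get
\begin{equation}\label{eq:necessary}
 \sqrt m\,W_2(\inv,\pi)\le\eps .
\end{equation}
The stationary law of $x_0$ is Gaussian with variance $\{m(1-mh/2)\}^{-1}$, so
\eqref{eq:necessary} forces $mh\le4\eps$. Next, start from $\pi$ translated by $m^{-1/2}$
in the $x_0$ direction. Comparing means gives $(1-mh)^N\le\eps$, and therefore
\begin{equation}\label{eq:Nlower}
 N\ge\frac{\log(1/\eps)}{2mh}.
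\end{equation}
For small $\eps_0$, Proposition~\ref{prop:ex1} and \eqref{eq:necessary} give
$h\sqrt{L_f\tau_f}\le C\eps$. With \eqref{eq:Nlower}, this proves the first bound. It
also proves the second when $G<G_0$, since then $\Lambda\le C\sqrt{L_f\tau_f}$.

Let $G\ge G_0$ and $h\le\lambda$. We claim that \eqref{eq:necessary} forces $\lambda\to0$
as $\eps\to0$. Otherwise $\lambda\to\lambda_*\in(0,\infty]$ along a sequence with
$\eps\to0$. By \eqref{eq:main1} and $mh\le4\eps$, we have $W_2(\pi_\lambda,\pi)\to0$ along
it. Dominated convergence then shows that $g-g_{\lambda_*}$ is constant, where
$g_\infty=\inf g=1$. But this difference is positive everywhere, since $\nabla g$ never
vanishes, and it tends to zero along a minimizing sequence of $g$. This contradiction
proves the claim.

For small $\eps_0$, Proposition~\ref{prop:ex2} now gives $hG^2\le\lambda G^2\le C\eps$.
Hence $h\Lambda\le C\eps$, and \eqref{eq:Nlower} proves the second bound.
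\end{proof}

\section{Conclusion}

For stable parameters with $h\le\lambda$ and an initial error of order one, the
worst-case Wasserstein complexity of MYULA at high accuracy is
$(\sqrt{L_f\tau_f}+G^2)(m\eps)^{-1}\log(1/\eps)$, up to universal constants. The penalty
enters only through its Lipschitz constant. The hard examples are smooth, so
nondifferentiability adds nothing to the worst case. The term $G^2/(m\eps)$ is caused by
the restriction $h\le\lambda$, and it leaves the leading order when $\lambda\approx h/2$.
The optimal dependence on $G$ at that tuning remains open.

\appendix

\section{Reduction to Smooth Potentials}\label{app:smooth}

Fix a stable pair. Convolve $f$ and $g$ with an even smooth probability density
supported in the ball of radius $1/j$, and call the results $f^j$ and $g^j$. They satisfy
the assumptions with the same constants, and $\nabla^2f^j,\nabla g^j\in C_b^\infty$.
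Since $I+\lambda\nabla^2g^j\succeq I$, the inverse function theorem gives
$\nabla g^j_\lambda=\nabla g^j\circ(I+\lambda\nabla g^j)^{-1}\in C_b^\infty$.

The functions $f^j$, $\nabla f^j$ and $g^j$ converge uniformly to $f$, $\nabla f$ and
$g$. Hence $g_\lambda^j\to g_\lambda$ uniformly. The gradients of these envelopes are
$\lambda^{-1}$-Lipschitz, so they converge uniformly too. The densities of $\pi^j$ and
$\pi^j_\lambda$ relative to $\pi$ and $\pi_\lambda$ tend uniformly to $1$, which implies
convergence in $W_2$. Synchronous coupling gives
$W_2(\inv^j,\inv)\le m^{-1}\sup|\nabla U^j_\lambda-\nabla U_\lambda|\to0$. So
\eqref{eq:main1} and \eqref{eq:main2} pass to the limit.

\section{Proof of the First-Order Expansion of the Mean}\label{app:mean}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Here $A$ and $P_t$ refer to the potential $V$, and implied constants may depend on $f$
and $g$. Let $\psi=x_1-\pi(x_1)$ and $\phi=\int_0^\infty P_t\psi\dd t$, so that
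$A\phi=\psi$. The first derivative of the Langevin flow with respect to its starting
point has operator norm at most $e^{-mt}$. By variation of constants and induction, each
higher derivative is $O(e^{-mt})$, with a deterministic constant. Thus
$\nabla\phi\in C_b^\infty$.

The identity $\nabla g_\lambda(x)=\nabla g(x-\lambda\nabla g_\lambda(x))$ gives
$\nabla U_\lambda=\nabla V-\frac\lambda2\nabla|\nabla g|^2+O(\lambda^2)$, uniformly in $x$.
Taylor expansion of $Q\phi(x)=(e^{h\Delta}\phi)(x-h\nabla U_\lambda(x))$ yields, with
$s=h+\lambda$,
\begin{gather*}
 \frac{Q\phi-\phi}h=-\psi+\frac\lambda2\nabla|\nabla g|^2\cdot\nabla\phi+h\mathcal R
 +O\bigl(s(1+|x|^2)\min\{1,s(1+|x|)\}\bigr),\\
 \mathcal R=\tfrac12\nabla V\cdot\nabla^2\phi\,\nabla V-\nabla V\cdot\nabla\Delta\phi
 +\tfrac12\Delta^2\phi .
\end{gather*}
The left side has mean zero under $\inv$. By \eqref{eq:main1} and \eqref{eq:moreau},
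$\inv\to\pi$ in $W_2$. So $|x|^2$ is uniformly integrable, and integrals of continuous
functions of quadratic growth converge. It follows that
\[
 \inv(\psi)=\frac\lambda2\pi(|\nabla g|^2\psi)+h\,\pi(\mathcal R)+o(s).
\]
Now use $\pi(\Delta^2\phi)=\pi(\nabla V\cdot\nabla\Delta\phi)$,
$A\nabla\phi=\nabla\psi-\nabla^2V\,\nabla\phi$ and $\pi(\partial_1V)=0$. These give
\[
 \pi(\mathcal R)=\tfrac12\pi(\nabla V\cdot A\nabla\phi)
 =-\tfrac14\pi(\nabla|\nabla V|^2\cdot\nabla\phi)=-\tfrac14\pi(|\nabla V|^2\psi).
\]
Finally, $\pi(\psi\{|\nabla V|^2-\Delta V\})=\pi(\psi AV)=\pi(\partial_1V)=0$.
\end{proof}

\end{document}
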